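# How many connected components can the Pareto solution set of a polynomial vector optimization problem have?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the minimization of $m$ polynomials of degree at most $d$ over a polyhedral convex set $K\subset\mathbb R^n$ with nonempty interior. For fixed $K$ and $m$, the stationary point set has $O(d^n)$ connected components. We prove that, for every $m\ge 2$, this estimate fails for the Pareto solution set and for the weak Pareto solution set. If $m\ge n+2$, the largest number of components of either set has exact order $d^{n(n+1)}$. If $2\le m\le n+1$, its order lies between $d^{n(m-1)}\alpha(d)$ and $d^{nm}$, where $\alpha$ is the inverse Ackermann function. If $d\ge4$, $2\le m\le n$, and $K$ is given by at most $2n$ inequalities, the number is $d^{\Theta(mn)}$ with absolute constants.

**KEYWORDS** Polynomial vector optimization; Pareto solution set; stationary point set; number of connected components; semi-algebraic set; lower envelope

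## 1. Introduction

Real algebraic geometry was applied to the connectedness structure of vector variational inequalities by Huong, Yao and Yen [1]. They showed that a polynomial vector variational inequality on a polyhedral convex set has semi-algebraic solution sets, and they raised the problem of estimating the number of connected components. For polynomial vector optimization problems, their Theorem 4.6 gives the finiteness of this number for the stationary point set. It covers the weak Pareto solution set when the criteria are convex, because the two sets then coincide. Polynomial constraints were treated in [2].

Convexity was removed by Kim, Pham and Tuyen [3, Remark 3.2] and by Hieu [4, Theorem 3.3]. By the Tarski–Seidenberg theorem, the Pareto solution set and the weak Pareto solution set of any polynomial problem are semi-algebraic. These results give no estimate for the number of components. For a recent connectedness result on convex polynomial problems, see [5].

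The quantitative results known to us concern sets described by first-order conditions. Hoa, Phuong and Yen [6] constructed linear fractional problems with $m$ criteria and $m$ components. For monotone affine vector variational inequalities with $n$ variables, $m\ge2$ criteria and $p\le n/2$ constraints, Hieu [7] obtained examples with $\lfloor n/2\rfloor+p+1$ components. He also recorded the upper bound $2\cdot3^{2m+2n+3p+1}$. For nonconvex polynomial criteria of degree $d$, we know of no earlier lower bound beyond the order $d^n$, which is already attained with one criterion.

The order $d^n$ is also an upper bound for stationary point sets (Proposition 2.2). One might therefore expect that dropping convexity in [1, Theorem 4.6] costs nothing in the number of components. We show that it costs a great deal. Let $K\subset\mathbb R^n$ be a polyhedral convex set with nonempty interior, and consider $m$ criteria of degree at most $d$. For both the Pareto solution set and the weak Pareto solution set, the largest number of connected components is

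(a) $\Theta(d^{n(n+1)})$, if $K$ and $m\ge n+2$ are fixed;

(b) $\Omega(d^{n(m-1)}\alpha(d))$ and $O(d^{nm})$, if $K$ and $m$ are fixed and $2\le m\le n+1$;

(c) $d^{\Theta(mn)}$ with absolute constants, if $d\ge4$, $2\le m\le n$, and $K$ is given by at most $2n$ inequalities.

In particular, the order $d^n$ fails even for two polynomials in one variable. We do not determine the exact order in case (b).

The lower bounds come from a polynomial map with about $d^n$ sheets that cross one another. The criteria are chosen so that, at a crossing, one sheet is dominated by the other and is cut there. The comparison of points that we use is of the Bishop–Phelps type familiar from Ekeland's principle [8]. The factor $\alpha(d)$ comes from the theory of lower envelopes [9,10].

For the upper bounds we adapt the multi-scale approximation of Gabrielov and Vorobjov [11]. Their estimates for projections, combined with Alexander duality, also lead to the upper bound in (a). Our argument yields in addition the smaller exponent $nm$ for $m\le n$, and the constants needed in (c).

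Section 2 collects notation and auxiliary results. The main theorem is proved in Section 3. Section 4 derives (a)–(c) and some further consequences.

## 2. Preliminaries

For $z,z'\in\mathbb R^m$, the inequalities $z\le z'$ and $z<z'$ are understood componentwise. We put $\mathbf 1=(1,\dots,1)$ and denote the unit vectors by $e_i$. A set $A\subset\mathbb R^m$ is an *upper set* if $A+\mathbb R^m_+\subset A$. The number of connected components of a set $S$ is $\chi(S)$. The letter $c$ stands for absolute constants, not necessarily the same at each occurrence.

### 2.1. Polynomial vector optimization

Let $K\subset\mathbb R^n$ be the nonempty solution set of $p\ge0$ linear inequalities. Let $f=(f_1,\dots,f_m)$ have polynomial components of degree at most $d$, where $d\ge1$. Consider the problem

$$\text{(VP)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad x\in K .$$

A point $x\in K$ belongs to the *Pareto solution set* $\mathrm{Sol(VP)}$ if no $y\in K$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. It belongs to the *weak Pareto solution set* $\mathrm{Sol}^w(\mathrm{VP})$ if no $y\in K$ *strictly dominates* it, that is, satisfies $f(y)<f(x)$. Repeating a criterion changes neither set.

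Let $\Sigma=\{\xi\in\mathbb R^m_+:\sum_i\xi_i=1\}$. The *stationary point set* $\mathrm{Stat(VP)}$ consists of those $x\in K$ for which some $\xi\in\Sigma$ satisfies

$$\Big\langle\sum_{i=1}^m\xi_i\nabla f_i(x),\,y-x\Big\rangle\ge0\qquad\forall y\in K .$$

One has $\mathrm{Sol(VP)}\subset\mathrm{Sol}^w(\mathrm{VP})\subset\mathrm{Stat(VP)}$.

### 2.2. Semi-algebraic sets

We use the standard facts on semi-algebraic sets and their dimension from [12, Chapter 2]. The following is a simplified form of a theorem of Barone and Basu.

**Theorem 2.1:** (See [13, Theorem 1.1]) *Let $Y\subset\mathbb R^n$ be a real algebraic set of dimension at most $k\le n$, defined by polynomials of degree at most $d_0$, where $d_0\ge 1$. Partition $Y$ according to the signs of $s$ polynomials of degree at most $D$, where $D\ge2d_0$. Then the parts have at most $c^{n+s}d_0^{\,n-k}D^k$ connected components in total.*

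For $Y=\mathbb R^n$ one takes $k=n$ and $d_0=1$. The next estimates are routine; compare [14] for other sets defined by conditions on derivatives.

**Proposition 2.2:** *The following hold:*

(i) *for fixed $K$ and $m$, one has $\chi(\mathrm{Stat(VP)})=O(d^n)$;*

(ii) *in general, $\chi(\mathrm{Stat(VP)})\le(cd)^{n+m+p}$.*

**Proof:** (i) The set of pairs $(x,G)\in K\times\mathbb R^{m\times n}$ such that some $\xi\in\Sigma$ satisfies $\langle G^T\xi,y-x\rangle\ge0$ for all $y\in K$ is semi-algebraic and does not depend on $f$. Substituting $G=Df(x)$ describes $\mathrm{Stat(VP)}$ by the signs of a fixed number of polynomials of degree $O(d)$. Theorem 2.1 applies.

(ii) The stationary point set is the projection of the solution set of the Karush–Kuhn–Tucker system in $\mathbb R^{n+m+p}$. This system involves $n+m+3p+1$ polynomials of degree at most $2d$, so Theorem 2.1 applies again. □

The *degree* of a complex affine variety is the sum of the degrees of its irreducible components. We need three facts from Heintz [15]:

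- the degree does not increase under intersection with an affine subspace;
- it does not increase under passage to the Zariski closure of a linear image;
- a proper subvariety of degree $e$ lies in the zero set of a nonzero polynomial of degree at most $e$.

**Lemma 2.3:** *Let $L\subset\mathbb R^n$ be a polytope given by $s$ linear inequalities, and let $E=f(L)+\mathbb R^m_+$. Then some nonzero real polynomial of degree at most $2^{s+n+2m}d^n$ vanishes on the boundary $\partial E$.*

**Proof:** The set $E$ is closed. Given $z\in\partial E$, choose $y\in L$ with $f(y)\le z$. Put $J=\{i:f_i(y)=z_i\}$, and let $F$ be the face of $L$ containing $y$ in its relative interior.

Since $z\notin\operatorname{int}E$, the set $J$ is nonempty, and no direction $w$ parallel to $F$ satisfies $\langle\nabla f_i(y),w\rangle<0$ for all $i\in J$. By Gordan's theorem, a convex combination of the vectors $\nabla f_i(y)$, $i\in J$, is orthogonal to $F$.

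Identify $\operatorname{aff}F$ with $\mathbb R^a$, put $l=|J|$, and let $g$ be the restriction of $(f_i)_{i\in J}$ to $\operatorname{aff}F$. We have shown that $(z_i)_{i\in J}$ belongs to

$$Z=\Big\{g(y):\ y\in\mathbb C^a,\ \ \xi^TDg(y)=0\ \text{ for some }\xi\in\mathbb C^l\text{ with }\textstyle\sum_i\xi_i=1\Big\}.$$

The set $Z$ is constructible and consists of critical values of $g$. By Sard's theorem, its Zariski closure is a proper subvariety of $\mathbb C^l$.

Embed $\mathbb C^a\times\{\xi:\sum_i\xi_i=1\}$ by the monomials $y^\beta\xi_i$ with $|\beta|\le d$. The image is an affine part of the Segre–Veronese embedding of $\mathbb P^a\times\mathbb P^{l-1}$ of bidegree $(d,1)$. Its degree is

$$\binom{a+l-1}{a}d^a\le2^{n+m}d^n .$$

Both $\xi^TDg(y)$ and $g(y)=\sum_i\xi_i\,g(y)$ are linear in these monomials. Thus $Z$ is a linear image of a linear section of this variety, and a nonzero polynomial of degree at most $2^{n+m}d^n$ vanishes on $Z$. Its real or imaginary part is a nonzero real polynomial vanishing on $Z\cap\mathbb R^l$.

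It remains to multiply these polynomials over the at most $2^{s+m}$ pairs $(F,J)$. □

### 2.3. Arrangements and lower envelopes

An arrangement of $j\ge n+1$ hyperplanes in $\mathbb R^n$ is *simple* if any $n$ of them meet in exactly one point and no $n+1$ of them meet. Its complement then has exactly $\binom{j-1}{n}$ bounded components, called *bounded cells* [16].

The *lower envelope* of distinct univariate polynomials $\psi_1,\dots,\psi_s$ is the function $\min_j\psi_j$. A *breakpoint* is a point at which the polynomial giving the minimum changes. Let $\lambda(s)$ be the largest possible number of breakpoints for $s$ polynomials of degree at most four.

The following result is due to Shor. It is the polynomial counterpart of a theorem of Wiernik and Sharir [9] on segments.

**Theorem 2.4:** (See [10, Chapter 4]) *One has $\lambda(s)=\Omega(s\,\alpha(s))$, where $\alpha$ is the inverse Ackermann function.*

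Recall that $\alpha(s)\to\infty$ as $s\to\infty$. Theorem 2.4 is needed only for the factor $\alpha(d)$ in (b).

## 3. Numbers of connected components of the solution sets

The main result is as follows.

**Theorem 3.1:** *Let $K\subset\mathbb R^n$ be given by $p$ linear inequalities.*

(i) *Put $r=\min\{m,n+1\}$. For all criteria of degree at most $d$,*

$$\max\big\{\chi(\mathrm{Sol(VP)}),\ \chi(\mathrm{Sol}^w(\mathrm{VP}))\big\}\le c^{\,r(n+m+p)}\,d^{\,nr}.$$

*Suppose in addition that $\operatorname{int}K\ne\emptyset$ and $d\ge2n+4$, and put $N=\lfloor d/(2n+4)\rfloor^n$.*

(ii) *If $m\ge n+2$, there are $m$ criteria of degree at most $d$ for which each of the two solution sets has at least $\binom{N-1}{n+1}$ connected components.*

(iii) *If $2\le m\le n+1$ and $s:=\lfloor N/(m-1)\rfloor\ge2$, there are $m$ criteria of degree at most $d$ for which each of the two solution sets has at least $(\lambda(s)-1)(s-1)^{m-2}$ connected components.*

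### 3.1. The upper estimate

**Proof of Theorem 3.1(i):** Let $S$ be either solution set. It is semi-algebraic by [4, Theorem 3.3]. Let $S_1,\dots,S_\kappa$ be its components, where we may assume $\kappa\ge2$, and choose $x^\nu\in S_\nu$. The sets

$$V_\nu=\{x\in\mathbb R^n:\operatorname{dist}(x,S_\nu)<\operatorname{dist}(x,S\setminus S_\nu)\}$$

are open, semi-algebraic and pairwise disjoint, and $S_\nu\subset V_\nu$.

For $t>0$ put

$$K_t=\Big\{x\in K:\ x_j\ge-t\ \ \forall j,\ \ \textstyle\sum_jx_j\le t\Big\}.$$

This is a polytope given by $p+n+1$ inequalities. Fix one such polytope $K_*$ containing all the points $x^\nu$. Then

$$Q=K_*\setminus\bigcup_\nu V_\nu$$

is a compact semi-algebraic subset of $K\setminus S$.

Put $v^i=e_i$ if $S=\mathrm{Sol(VP)}$, and $v^i=\mathbf 1$ if $S=\mathrm{Sol}^w(\mathrm{VP})$. Define

$$A_\delta=\bigcup_{i=1}^m\big(f(K_{1/\delta})+\mathbb R^m_++\delta v^i\big),\qquad 0<\delta\le1 .$$

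These are closed upper sets, and they increase as $\delta$ decreases. A point $x\in K$ lies outside $S$ if and only if $f(x)\in A_\delta$ for some $\delta$.

**Claim 1.** There is a set $A$, the union of at most $n+1$ sets of the form $A_\delta-\varepsilon\mathbf 1$, such that $f(Q)\subset\operatorname{int}A$ and $f(x^\nu)\notin A$ for all $\nu$.

We show by induction on $k$ that $k+1$ such sets suffice for any compact semi-algebraic set $R\subset K\setminus S$ of dimension at most $k$. The case $k=-1$, where $R=\emptyset$, is trivial.

The function $\eta(x)=\sup\{\delta:f(x)\in A_\delta\}$ is positive and semi-algebraic on $R$. Hence the closure $R'$ of the set of discontinuity points of $\eta|_R$ has dimension less than $k$. Let $A'$ be the union provided for $R'$ by the induction hypothesis.

On the compact set $R''=R\setminus f^{-1}(\operatorname{int}A')$, the function $\eta$ is continuous and positive. So $f(R'')\subset A_\delta$ for some $\delta$. The closed set $A_\delta$ contains no $f(x^\nu)$, and the same holds for $A_\delta-\varepsilon\mathbf 1$ when $\varepsilon>0$ is small. Since $A_\delta$ is an upper set, it lies in the interior of $A_\delta-\varepsilon\mathbf 1$. Therefore $A'\cup(A_\delta-\varepsilon\mathbf 1)$ has the required properties for $R$. This proves Claim 1.

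The set $A$ is a closed upper set. It is a union of at most $m(n+1)\le2^{n+m-1}$ translates of sets $f(K_t)+\mathbb R^m_+$. By Lemma 2.3, there is a nonzero polynomial $H$ vanishing on $\partial A$ with

$$\deg H\le\Delta:=2^{3n+3m+p}d^n. \tag{3.1}$$

**Claim 2.** There are points $y^\nu\in K_*\cap V_\nu$ with $f(y^\nu)\notin A$, and at most $2^{p+n+1}$ real algebraic sets whose union contains all the points $y^\nu$. Each of these sets has dimension at most $r-1$ and is defined by polynomials of degree at most $md$.

If $m\ge n+1$, take $y^\nu=x^\nu$ and the single set $\mathbb R^n$.

Let $m\le n$. For $M\in\mathbb R^{m\times n}$ put $\tilde f(x)=f(x)+Mx$. For each face $F$ of $K_*$ define

$$Y_F=\{x\in\operatorname{aff}F:\ \operatorname{rank}D(\tilde f|_{\operatorname{aff}F})(x)<m\}.$$

This set is defined by linear equations and by minors of degree at most $md$.

If $a=\dim F<m$, then $\dim Y_F\le m-1$. Suppose $a\ge m$. For each $x\in\operatorname{aff}F$, the matrices $M$ with $x\in Y_F$ form a set of codimension $a-m+1$. The set of such pairs $(x,M)$ therefore has dimension $mn+m-1$, and so $\dim Y_F\le m-1$ for almost every $M$.

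Choose $\theta>0$ such that $f(x^\nu)+2\theta\mathbf 1\notin A$ for all $\nu$. Then choose $M$ so that $\dim Y_F\le m-1$ for all $F$, and so that $|\tilde f_i-f_i|\le\theta$ on $K_*$ for all $i$.

On the compact set $R_\nu=\{x\in K_*:\tilde f(x)\le\tilde f(x^\nu)\}$ we have $f(x)\le f(x^\nu)+2\theta\mathbf 1$. Since $A$ is an upper set, $f(R_\nu)\cap A=\emptyset$. Hence $R_\nu$ misses $Q$, and it is covered by the disjoint open sets $V_1,\dots,V_\kappa$. It follows that $R_\nu\cap V_\nu$ is compact, and it contains $x^\nu$.

Let $y^\nu$ minimize $\sum_i\tilde f_i$ on $R_\nu\cap V_\nu$, and let $F$ be the face containing $y^\nu$ in its relative interior. If $y^\nu\notin Y_F$, a small move in $F\cap V_\nu$ decreases all the functions $\tilde f_i$, which is impossible. Thus $y^\nu\in Y_F$, and Claim 2 is proved.

Now choose a small generic vector $\tau\in\mathbb R^m$ such that

$$f(Q)+\tau\subset\operatorname{int}A,\qquad f(y^\nu)+\tau\notin A,\qquad H(f(y^\nu)+\tau)\ne0\quad\forall\nu .$$

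Partition each algebraic set from Claim 2 according to the signs of $G(x):=H(f(x)+\tau)$ and of the $p+n+1$ affine functions defining $K_*$.

Let $\Gamma$ be a connected component of one of the parts, and suppose that $y^\nu\in\Gamma$. Then $\Gamma\subset K_*$, and $G$ has no zero on $\Gamma$. The connected set $f(\Gamma)+\tau$ thus misses $\partial A$ and has a point outside $A$, so it lies entirely outside $A$. Hence $\Gamma\cap Q=\emptyset$, which forces $\Gamma\subset V_\nu$. Therefore distinct points $y^\nu$ lie in distinct components.

We have $\deg G\le d\Delta$ and $d\Delta\ge2md$. Theorem 2.1 gives

$$\kappa\le2^{p+n+1}\,c^{\,2n+p+2}\,(md)^{n-r+1}(d\Delta)^{r-1}.$$

By (3.1), the exponent of $d$ on the right is

$$(n-r+1)+(n+1)(r-1)=nr .$$

Moreover, $m^{n-r+1}\le2^{nr}$, because either $r=m$ or $r=n+1$. The required estimate follows. □

### 3.2. Cutting the solution sets along fibres

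The next lemma converts a comparison of points within the fibres of a map into a statement on Pareto solutions.

Let $m\ge2$. Let $g:\mathbb R^n\to\mathbb R^{m-1}$ and $h,P:\mathbb R^n\to\mathbb R$ be polynomial maps of degree at most $d$ such that

$$h\ge0,\qquad P\ge0,\qquad\|g(x)\|+P(x)\to\infty\ \text{ as }\ \|x\|\to\infty. \tag{3.2}$$

Put $X=\{x:P(x)=0\}$. We call a bounded, relatively open set $U\subset X$ a *chamber* if it satisfies the following two conditions:

(c1) for every $x\in\overline U\setminus U$ there is $y\in X$ with $g(y)=g(x)$ and $h(y)<h(x)$;

(c2) there is $\bar x\in U$ such that the only point $y\in X$ with $g(y)=g(\bar x)$ and $h(y)\le h(\bar x)$ is $\bar x$ itself.

**Lemma 3.2:** *Suppose that there are $\kappa$ pairwise disjoint chambers, and that $\operatorname{int}K\neq\emptyset$. Then there is a problem* (VP) *on $K$, with $m$ criteria of degree at most $d$, such that each of the two solution sets has at least $\kappa$ connected components.*

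**Proof:** Let $U_1,\dots,U_\kappa$ be the chambers, and let $x^1,\dots,x^\kappa$ be the points given by (c2). The sets

$$O_\nu=\big\{x\in\mathbb R^n:\operatorname{dist}(x,U_\nu)<\min\{1,\operatorname{dist}(x,X\setminus U_\nu)\}\big\}$$

are open, bounded and pairwise disjoint. They satisfy $O_\nu\cap X=U_\nu$ and $\partial O_\nu\cap X\subset\overline U_\nu\setminus U_\nu$.

For $\varepsilon>0$ and $\Lambda\ge1$, put $w=\varepsilon h+\Lambda P$ and

$$f_i=g_i+w\quad(1\le i\le m-1),\qquad f_m=-\sum_{i=1}^{m-1}g_i+w .$$

The function $\gamma(a)=\max\{a_1,\dots,a_{m-1},-\sum_ia_i\}$ is continuous, positively homogeneous, and positive for $a\ne0$. We have

$$\max_i\big(f_i(y)-f_i(x)\big)=\gamma\big(g(y)-g(x)\big)+w(y)-w(x). \tag{3.3}$$

We first choose $\varepsilon$. By (3.2) and (3.3), every $y\in\mathbb R^n$ with $f(y)\le f(x^\nu)$ belongs to

$$\big\{y:\ h(y)\le h(x^\nu),\ \ \gamma\big(g(y)-g(x^\nu)\big)+P(y)\le\varepsilon h(x^\nu)\big\}.$$

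These sets are compact and independent of $\Lambda$. By (c2), they decrease to $\{x^\nu\}$ as $\varepsilon\downarrow0$. So we can fix $\varepsilon$ such that, for all $\Lambda\ge1$ and all $\nu$,

$$\{y\in\mathbb R^n:f(y)\le f(x^\nu)\}\subset O_\nu. \tag{3.4}$$

Next we choose $\Lambda$. For $x\in\partial O_\nu\cap X$, take $y$ as in (c1). The inequality

$$\gamma\big(g(y)-g(x')\big)+\varepsilon\big(h(y)-h(x')\big)<0$$

holds for all $x'$ in an open neighbourhood of $x$. By (3.3), the point $y$ strictly dominates these points $x'$, whatever $\Lambda$ is.

Finitely many such neighbourhoods cover $X\cap\bigcup_\nu\partial O_\nu$. The uncovered part of $\bigcup_\nu\partial O_\nu$ is compact, and $P>0$ on it. For large $\Lambda$, all of its points are strictly dominated by $x^1$. Fix such a $\Lambda$.

After an affine change of variables, we may assume that $K$ contains all the sets $\overline O_\nu$ and the finitely many dominating points just used. Then

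$$\mathrm{Sol}^w(\mathrm{VP})\cap\partial O_\nu=\emptyset\qquad\forall\nu. \tag{3.5}$$

By (3.4), the set $\{y\in K:f(y)\le f(x^\nu)\}$ is a nonempty compact subset of $O_\nu$. A minimizer of $\sum_if_i$ on it is a Pareto solution. Hence each $O_\nu$ meets each solution set in a nonempty subset, which is relatively open and, by (3.5), relatively closed. □

### 3.3. The lower estimates

Both constructions use the same family of sheets. Put

$$q=\lfloor d/(2n+4)\rfloor,\qquad T(t)=(t-1)(t-2)\cdots(t-q).$$

Enumerate the grid $\{1,\dots,q\}^n$ as $z^1,\dots,z^N$. Let $L_1,\dots,L_N$ be the tensor-product Lagrange polynomials, so that $L_j(z^j)=1$ and $L_j(z^i)=0$ for $i\ne j$. Their degrees are at most $n(q-1)$.

For $1\le k\le n$ and $\delta>0$, define

$$u(x)=\delta^{-1}\big(T(x_1),\dots,T(x_k)\big),\qquad P(x)=\sum_{i>k}T(x_i)^2,\qquad X=\{P=0\}.$$

When $k=n$, we have $P=0$ and $X=\mathbb R^n$. In every case $\|u(x)\|+P(x)\to\infty$ as $\|x\|\to\infty$.

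Fix a closed cube $B\subset\mathbb R^k$ centred at the origin. All roots of $T$ are real and simple. Hence, for small $\delta$, the set $X\cap u^{-1}(B)$ is the disjoint union of $N$ compact *sheets*, each mapped homeomorphically onto $B$ by $u$. Let $\zeta_j:B\to X$ be the inverse map for the $j$th sheet. With the natural numbering,

$$\zeta_j(b)\to z^j\quad\text{uniformly in }b\in B\text{ as }\delta\to0. \tag{3.6}$$

The map $\zeta_j$ sends open subsets of $\operatorname{int}B$ to relatively open subsets of $X$.

**Proof of Theorem 3.1(ii):** By repeating criteria, we may assume that $m=n+2$. We may also assume that $N\ge n+2$. Take $k=n$, and for $b\in\mathbb R^n$ put

$$\pi_b(t)=t^{n+1}+\sum_{i=1}^nb_it^i,\qquad \ell_j(b)=\pi_b(j)\quad(1\le j\le N).$$

Each $\ell_j$ is an affine function of $b$.

Fix $j\ge n+2$. The $j-1$ hyperplanes $\{\ell_i=\ell_j\}$, $i<j$, form a simple arrangement. Indeed, $b$ lies on the $i$th hyperplane exactly when $i$ is a root of $\pi_b(t)-\pi_b(j)$. This polynomial is monic of degree $n+1$ and already vanishes at $j$. Prescribing $n$ further roots determines $b$ uniquely, and $n+1$ further roots are impossible.

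The total number of bounded cells in these arrangements is

$$\sum_{j=n+2}^N\binom{j-2}{n}=\binom{N-1}{n+1}.$$

Choose $B$ so that its interior contains the closures of all these cells. Define

$$v(x)=\sum_{j=1}^NL_j(x)\,\ell_j(u(x)),\qquad g=(u,v),\qquad h(x)=\sum_{j=1}^Nj\,L_j(x)^2 .$$

These maps have degree at most $d$ and satisfy (3.2).

By (3.6), we have $v\circ\zeta_j\to\ell_j$ and $h\circ\zeta_j\to j$ uniformly on $B$ as $\delta\to0$. In particular, for small $\delta$,

$$h(\zeta_i(b))<h(\zeta_j(b))\qquad\text{for all }i<j\text{ and }b\in B. \tag{3.7}$$

A bounded cell of the $j$th arrangement has the form

$$\{b:\ \sigma_i(\ell_j(b)-\ell_i(b))>0\ \ \forall i<j\}$$

with signs $\sigma_i=\pm1$. Fix a point $\bar b$ in this cell, and put

$$U_{j,\sigma}=\big\{\zeta_j(b):\ b\in\operatorname{int}B,\ \ \sigma_i\big(v(\zeta_j(b))-v(\zeta_i(b))\big)>0\ \ \forall i<j\big\}.$$

These sets are bounded, open and pairwise disjoint. We check that they are chambers when $\delta$ is small.

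Since the closed cell misses $\partial B$, we have $\min_{i<j}\sigma_i(\ell_j-\ell_i)<0$ on the compact set $\partial B$. For small $\delta$, the same inequality holds with each $\ell_i$ replaced by $v\circ\zeta_i$, $i\le j$. Thus every point of $\overline U_{j,\sigma}\setminus U_{j,\sigma}$ has the form $\zeta_j(b)$, where $b\in\operatorname{int}B$ and $v(\zeta_j(b))=v(\zeta_i(b))$ for some $i<j$. The point $\zeta_i(b)$ has the same value of $g$ and, by (3.7), a smaller value of $h$. This proves (c1).

For small $\delta$, the point $\bar x=\zeta_j(\bar b)$ belongs to $U_{j,\sigma}$. Any other point with the same value of $u$ is $\zeta_i(\bar b)$ for some $i\ne j$. If $i<j$, it has a different value of $v$. If $i>j$, it has a larger value of $h$. This proves (c2).

There are finitely many cells, so one $\delta$ serves for all of them. Lemma 3.2 completes the proof. □

**Proof of Theorem 3.1(iii):** Take $k=m-1$. Let $\psi_1,\dots,\psi_s$ be polynomials of degree at most four whose lower envelope has $\lambda=\lambda(s)$ breakpoints. There are points $t_0<\dots<t_\lambda$ such that the minimum at $t_\nu$ is attained by a single polynomial $\psi_{j_\nu}$, and $j_\nu\ne j_{\nu+1}$ for all $\nu<\lambda$. Choose $\rho$ with $|\psi_j|<\rho$ on $[t_0,t_\lambda]$ for all $j$.

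We list $N$ polynomials $\varphi_1,\dots,\varphi_N$ in the variable $b\in\mathbb R^k$:

- first, $\varphi_j(b)=\psi_j(b_1)$ for $1\le j\le s$;
- next, the polynomials $8\rho(b_i-a)^2-\rho$, for $2\le i\le k$ and $a\in\{1,\dots,s\}$;
- finally, $N-ks$ copies of the constant $\rho$.

The second group forms a grid of thin walls, a standard device for lower envelopes [10].

For $1\le\nu\le\lambda-1$ and $a=(a_2,\dots,a_k)\in\{1,\dots,s-1\}^{k-1}$, consider the box

$$W_{\nu,a}=(t_{\nu-1},t_{\nu+1})\times\prod_{i=2}^k(a_i,a_i+1).$$

It has two properties.

1. On $\partial W_{\nu,a}$ one has $\varphi_{j_\nu}>\min_j\varphi_j$. Indeed, at a boundary point either $b_1=t_{\nu\pm1}$, or some polynomial of the second group takes the value $-\rho$.
2. At the point $\bar b=(t_\nu,a_2+\frac12,\dots,a_k+\frac12)$, the polynomial $\varphi_{j_\nu}$ is strictly smaller than all the others. Indeed, those of the last two groups are at least $\rho$ there.

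Add to all the $\varphi_j$ the same large multiple of $(1+\|b\|^2)^2$. This makes them nonnegative, keeps their degrees at most four, and preserves both properties.

Choose $B$ so that its interior contains the closures of all the boxes. Put

$$g=u,\qquad h(x)=\sum_{j=1}^NL_j(x)^2\,\varphi_j(u(x)).$$

Then (3.2) holds, and the degrees of $g$, $h$ and $P$ are at most $2n(q-1)+4q\le d$.

By (3.6), $h\circ\zeta_j\to\varphi_j$ uniformly on $B$. Properties 1 and 2 are strict inequalities on compact sets. For small $\delta$, they therefore give (c1) and (c2) for each set $\zeta_{j_\nu}(W_{\nu,a})$.

These chambers are pairwise disjoint. Those with different indices $j_\nu$ lie on different sheets. If $j_\nu=j_\mu$ and $\nu\ne\mu$, then $|\nu-\mu|\ge2$, so the boxes are disjoint. Boxes with the same $\nu$ and different $a$ are also disjoint.

There are $(\lambda-1)(s-1)^{k-1}$ chambers, and Lemma 3.2 completes the proof. □

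**Remark 3.3:** If $K$ is compact, the examples are stable. The inclusion (3.4), restricted to $K$, and the strict domination of the points of $\partial O_\nu$ both persist under small uniform perturbations of $f$ on $K$. Hence the lower bounds in Theorem 3.1 hold on a nonempty open set of coefficient vectors.

## 4. Applications to the growth of the number of components

Denote by $\chi_K(m,d)$ the maximum of $\chi(\mathrm{Sol(VP)})$ over all problems on $K$ with $m$ criteria of degree at most $d$. Define $\chi^w_K(m,d)$ in the same way for $\mathrm{Sol}^w(\mathrm{VP})$.

### 4.1. Problems of large degree

**Theorem 4.1:** *Fix $m\ge2$ and a polyhedral convex set $K\subset\mathbb R^n$ with nonempty interior. As $d\to\infty$, each of the numbers $\chi_K(m,d)$ and $\chi^w_K(m,d)$ is*

(i) *$\Theta(d^{n(n+1)})$, if $m\ge n+2$;*

(ii) *$\Omega(d^{n(m-1)}\alpha(d))$ and $O(d^{nm})$, if $m\le n+1$.*

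*In particular, neither number is $O(d^n)$.*

**Proof:** In Theorem 3.1, the numbers $N$ and $s$ have order $d^n$, and $\alpha(s)\ge\alpha(d)-O(1)$. The assertions follow from Theorems 3.1 and 2.4. □

For instance, the Pareto solution set of three polynomials of degree $d$ on the real line can consist of $\Theta(d^2)$ disjoint intervals, while the stationary point set has $O(d)$ components. For four polynomials on the plane, the corresponding orders are $d^6$ and $d^2$.

**Remark 4.2:** Theorem 4.1 limits the method of [1], which identifies a solution set with that of a vector variational inequality.

The proof of Proposition 2.2(i) applies to any polynomial vector variational inequality on $K$ with a fixed number of operators of degree $O(d)$. It gives $O(d^n)$ components. So, for $m\ge2$ and large $d$, the solution sets constructed above are not homeomorphic to solution sets of such inequalities.

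Similarly, let $m\ge n+2$. By Theorem 2.1, a quantifier-free description of these sets by a bounded number of polynomials requires degree $\Omega(d^{n+1})$. Degree $O(d)$ suffices for the stationary point set.

### 4.2. Problems with many variables

Theorem 3.1(ii) and (iii) require the degree to be large compared with $n$. A different choice of chambers works for every $d\ge4$.

**Theorem 4.3:** *Let $\operatorname{int}K\ne\emptyset$, $d\ge4$, $0\le k<n/2$ and $m\ge k+2$. Put $N=\lfloor d/2\rfloor^{\,n-2k}$. Then*

$$\min\{\chi_K(m,d),\ \chi^w_K(m,d)\}\ge N(N-1)^k .$$

**Proof:** We may assume that $m=k+2$. Put $q=\lfloor d/2\rfloor$ and $T(t)=(t-1)\cdots(t-q)$. Write $x=(u,y,t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{n-2k}$, and define

$$P=\sum_iy_i^2(1-y_i)^2+\sum_{i<j}y_i^2y_j^2+\sum_jT(t_j)^2,\qquad h=\Big(1-\sum_iy_i\Big)^2,$$

$$g=\big(u,\ \langle y,u\rangle-\tau(t)\big),\qquad\text{where }\ \tau(t)=\sum_jq^{j-1}(t_j-1).$$

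These maps have degree at most $d$ and satisfy (3.2). The set $X$ is given by $y\in\{0,e_1,\dots,e_k\}$ and $t\in\{1,\dots,q\}^{n-2k}$. The function $\tau$ maps this grid bijectively onto $\{0,\dots,N-1\}$.

For a grid point $t$ and $a\in\{0,\dots,N-2\}^k$, put

$$U_{t,a}=\{(u,0,t):\ a_i<u_i+\tau(t)<a_i+1\ \ \forall i\}.$$

These $N(N-1)^k$ sets are bounded, relatively open in $X$, and pairwise disjoint.

At a point $(u,0,t)\in\overline U_{t,a}\setminus U_{t,a}$, one has $u_i+\tau(t)=\tau(t')$ for some $i$ and some grid point $t'$. Then $(u,e_i,t')$ has the same value of $g$, and its value of $h$ is $0$ instead of $1$. This gives (c1).

At the centre of $U_{t,a}$, no $u_i$ is an integer. Hence no other point of $X$ has the same value of $g$, which gives (c2). Lemma 3.2 applies. □

**Corollary 4.4:** *Let $K\subset\mathbb R^n$ have nonempty interior and be given by at most $2n$ linear inequalities. If $d\ge4$ and $2\le m\le n$, then both $\chi_K(m,d)$ and $\chi^w_K(m,d)$ lie between $d^{\,mn/48}$ and $(cd)^{mn}$.*

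**Proof:** The upper bound follows from Theorem 3.1(i).

For the lower bound, apply Theorem 4.3 with $k=\min\{m-2,\lfloor n/4\rfloor\}$. Since $\lfloor d/2\rfloor\ge d^{1/3}$, we have $N\ge d^{n/6}$. If $k\ge1$, then $N\ge4$, so $N-1\ge N^{1/2}$. Thus in all cases $N(N-1)^k\ge N^{(k+2)/2}$. It remains to note that $k+2\ge m/4$. □

For example, let $n=4k$ with $k\ge1$. By Theorem 4.3, there is an unconstrained problem with $n/4+2$ quartic criteria whose solution sets have at least $2^{n^2/8}$ connected components. By Proposition 2.2(ii), its stationary point set has only $2^{O(n)}$ components.

The exact order of $\chi_K(m,d)$ for $2\le m\le n+1$ remains open. In the first case, $n=1$ and $m=2$, our bounds are $\Omega(d\,\alpha(d))$ and $O(d^2)$.

## References

[1] Huong NTT, Yao J-C, Yen ND. Connectedness structure of the solution sets of vector variational inequalities. Optimization. 2017;66:889–901.

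[2] Huong NTT, Yao J-C, Yen ND. Polynomial vector variational inequalities under polynomial constraints and applications. SIAM J. Optim. 2016;26:1060–1071.

[3] Kim DS, Pham TS, Tuyen NV. On the existence of Pareto solutions for polynomial vector optimization problems. Math. Program. 2019;177:321–341.

[4] Hieu VT. An application of the Tarski–Seidenberg theorem with quantifiers to vector variational inequalities. Minimax Theory Appl. 2020;5:19–31.

[5] Hieu VT. A connectedness result for convex polynomial multi-objective optimization without boundedness. 2026. arXiv:2610.01029.

[6] Hoa TN, Phuong TD, Yen ND. Linear fractional vector optimization problems with many components in the solution sets. J. Ind. Manage. Optim. 2005;1:477–486.

[7] Hieu VT. Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. 2018. arXiv:1803.00198.

[8] Ekeland I. On the variational principle. J. Math. Anal. Appl. 1974;47:324–353.

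[9] Wiernik A, Sharir M. Planar realizations of nonlinear Davenport–Schinzel sequences by segments. Discrete Comput. Geom. 1988;3:15–47.

[10] Sharir M, Agarwal PK. Davenport–Schinzel sequences and their geometric applications. Cambridge: Cambridge University Press; 1995.

[11] Gabrielov A, Vorobjov N. Approximation of definable sets by compact families, and upper bounds on homotopy and homology. J. London Math. Soc. 2009;80:35–54.

[12] Bochnak J, Coste M, Roy M-F. Real algebraic geometry. Berlin: Springer-Verlag; 1998.

[13] Barone S, Basu S. Refined bounds on the number of connected components of sign conditions on a variety. Discrete Comput. Geom. 2012;47:577–597.

[14] Lerario A, Stecconi M. Maximal and typical topology of real polynomial singularities. 2019. arXiv:1906.04444.

[15] Heintz J. Definability and fast quantifier elimination in algebraically closed fields. Theoret. Comput. Sci. 1983;24:239–277.

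[16] Buck RC. Partition of space. Amer. Math. Monthly. 1943;50:541–544.
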